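# Testification of Stochastic Transitivity in Dueling Bandits: A Dichotomy for Scale-Invariant Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many dueling bandit algorithms assume a transitivity law: if $a$ beats $b$ by margin $x$ and $b$ beats $c$ by margin $y$, then $a$ beats $c$ by at least $g(x,y)$. We ask how many duels it takes to distinguish a preference relation on $m$ arms that obeys the law from one at average distance $\varepsilon$ from obeying it. We classify all laws that are continuous, monotone, symmetric and scale-invariant. If $g$ is a multiple of the maximum, as for weak, relaxed and strong stochastic transitivity, then $\mathrm{poly}(1/\varepsilon)$ duels suffice for every $m$. Every other such law, including moderate stochastic transitivity, is as hard to test as triangle-freeness of a graph and no harder, up to polynomial losses in $\varepsilon$ and a logarithmic factor. Its worst-case cost over $m$ is therefore governed by the triangle removal lemma and is superpolynomial in $1/\varepsilon$. Nevertheless, every law in the class can be tested with $m^{2/3}\ln m\cdot\mathrm{poly}(1/\varepsilon)$ duels.

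## 1 INTRODUCTION

In the dueling bandits problem, a learner repeatedly selects two of $m$ arms and observes which one wins a noisy comparison [Bengs et al., 2021]. There are quadratically many unknown winning probabilities, so efficient algorithms rely on assumptions that tie them together. The most common ones are forms of stochastic transitivity. The form matters: an approximately best arm can be found with linearly many duels under moderate transitivity, whereas weak transitivity requires quadratically many [Falahatgar et al., 2018].

Haddenhorst et al. [2021a] proposed that a learner should test its assumption while using it, and refuse to answer if the test fails. They called this *testification*, carried it out for the existence of a Condorcet winner, and named stochastic transitivity as the first direction for further work. For exact tests the outlook is poor. Even with winning probabilities bounded away from $1/2$, weak transitivity costs quadratically many duels, and the stronger forms have unbounded worst-case cost [Haddenhorst et al., 2021b].

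We require a refusal only if the winning probabilities must be changed by at least $\varepsilon$ on average to satisfy the assumption. We consider all continuous, monotone, symmetric and scale-invariant laws (Section 3) and show that they fall into two classes (Section 4). Weak, relaxed and strong transitivity form the first class and are testable with $\mathrm{poly}(1/\varepsilon)$ duels. All remaining laws are equivalent to triangle-freeness testing, up to polynomial losses in $\varepsilon$ and a logarithmic factor. Thus the cost of checking an assumption is not monotone in its strength. Moderate transitivity lies between the weak and the strong form, yet at a suitable $\varepsilon=m^{-o(1)}$ it needs $m^{1/2-o(1)}$ duels, while they need only $m^{o(1)}$.

The main difficulty is to show that no law is *harder* than triangle-freeness. Repairing one violated triple can violate others, and such cascades can be long. We prove that they lose only a polynomial factor, using an inequality for weighted four-cycles (Section 5). This gives a tester with a budget sublinear in $m$ for every law, which can be attached to any identification algorithm (Section 6). The proofs are given in the appendix.

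## 2 RELATED WORK

Transitivity laws described by a function $g$ are studied by De Baets et al. [2006]. Relaxed transitivity is due to Yue and Joachims [2011], and Shah et al. [2017] compare the weak, moderate and strong forms for estimation. The closest work on testing is that of Haddenhorst et al. [2021b], discussed above. For given comparison data, Toyoda [2026] analyzes a likelihood-ratio test for weak transitivity, and Singh and Davidov [2026] test the fit of linear models.

Our formulation is that of property testing [Goldreich et al., 1998]. Bender and Ron [2002] give a polynomial tester for acyclicity of dense digraphs, the noiseless analogue of weak transitivity. Hereditary properties of finitely colored digraphs are testable at a cost independent of their size [Austin and Tao, 2010], but that theorem gives no bounds of the kind sought here.

Superpolynomial lower bounds for triangle-freeness rest on the graphs of Ruzsa and Szemerédi [1978] and the sets of Behrend [1946]; see Alon [2002]. Alon and Fox [2015] transfer this hardness to comparability graphs, and our lower-bound reduction is in the same spirit. Alon et al. [2008] prove a lower bound of order $n^{1/3}$ for testing triangle-freeness of $n$-vertex graphs over a wide range of densities. Our main contributions are the reduction *to* triangle-freeness and the resulting classification.

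## 3 TRANSITIVITY IN DUELING BANDITS

A *preference relation* on $[m]=\{1,\dots,m\}$ is a matrix $\mathbf Q\in[0,1]^{m\times m}$ with $q_{j,i}=1-q_{i,j}$. Arm $i$ wins a duel against $j$ with probability $q_{i,j}$, independently of the past. Its *margin* over $j$ is $\Delta_{i,j}:=2q_{i,j}-1$.

**Definition 3.1.** *A **law** is a continuous, symmetric function $g:[0,1]^2\to[0,1]$ that is nondecreasing in each argument and satisfies $g(tx,ty)=t\,g(x,y)$ for $t\in[0,1]$. A relation **obeys** $g$ if the arms have a linear order $\prec$, with better arms first, such that*

$$\Delta_{i,j}\ge0\ \text{ for } i\prec j,\qquad \Delta_{i,k}\ge g(\Delta_{i,j},\Delta_{j,k})\ \text{ for } i\prec j\prec k.\tag{1}$$

*The set of these relations is denoted by $\mathcal T_g$.*

Symmetry ensures that the law survives a reversal of all preferences. Scale invariance ensures that it survives when a fixed fraction of the duels is decided by a fair coin. The usual forms of stochastic transitivity are laws:

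| Form | $g(x,y)$ |
|---|---|
| weak | $0$ |
| $\nu$-relaxed, $0<\nu<1$ | $\nu\max\{x,y\}$ |
| moderate | $\min\{x,y\}$ |
| $\lambda$-transitivity, $0<\lambda<1$ | $\lambda\max\{x,y\}+(1-\lambda)\min\{x,y\}$ |
| strong | $\max\{x,y\}$ |

All power means are laws as well. Throughout, we write $\nu:=g(0,1)$. Since $g\ge\nu\max$, we have $\mathcal T_g\subseteq\mathcal T_{\nu\max}$. We call $g$ **separable** if $g=\nu\max$.

## 4 THE TRANSITIVITY TESTING PROBLEM

The distance between two relations on $[m]$ is

$$d(\mathbf Q,\mathbf Q'):=\frac1{m^2}\sum_{i,j}|q_{i,j}-q'_{i,j}|=\frac1{m^2}\sum_{i<j}|\Delta_{i,j}-\Delta'_{i,j}|.$$

A *tester* chooses duels adaptively and may randomize. With probability at least $2/3$, it must accept if $\mathbf Q\in\mathcal T_g$ and reject if $d(\mathbf Q,\mathcal T_g)\ge\varepsilon$. Let $T_g(m,\varepsilon)$ be the smallest worst-case number of duels of a tester. No low noise assumption is made. A majority vote over $O(\ln(1/\gamma))$ runs reduces the error probability to $\gamma$.

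We compare this task with a noiseless one. An algorithm makes adjacency queries to a tripartite graph with three known parts of size $n$. With probability at least $2/3$, it must accept if the graph is triangle-free and reject if it contains at least $\rho n^2$ edge-disjoint triangles. Let $\mathrm{Tri}(n,\rho)$ be the smallest worst-case number of queries needed.

**Theorem 4.1.** *For every law $g$ there is a constant $C$ such that the following holds for all $m\ge3$ and $0<\varepsilon\le1/C$.*

*(a) If $g$ is separable, then $T_g(m,\varepsilon)\le C\varepsilon^{-19}$.*

*(b) If $g$ is not separable, then, with $\tau:=2+\mathrm{Tri}(m,\varepsilon^C)$,*

$$\mathrm{Tri}(\lfloor m/3\rfloor,C\varepsilon)\ \le\ T_g(m,\varepsilon)\ \le\ \varepsilon^{-C}\,\tau\ln\tau .$$

For $\rho\in(0,1]$, let $R(\rho)$ be the smallest number such that every tripartite graph with parts of any size $n$ and at least $\rho n^2$ edge-disjoint triangles has at least $n^3/R(\rho)$ triangles. The triangle removal lemma states that $R(\rho)$ is finite [Ruzsa and Szemerédi, 1978]. Fox [2011] bounds it by a tower of twos of height $O(\ln(1/\rho))$.

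**Corollary 4.2.** *For every non-separable law $g$ there are $c,C>0$ such that, for $m\ge C$ and $0<\varepsilon\le c$,*

$$c\min\Big\{\frac{\sqrt m}{\ln^3m},\ \varepsilon^{-c\ln(1/\varepsilon)}\Big\}\le T_g(m,\varepsilon)\le\varepsilon^{-C}m^{2/3}\ln m\tag{2}$$

*and*

$$c\,R(C\varepsilon)^{1/6}\le\sup_mT_g(m,\varepsilon)\le\varepsilon^{-C}R(\varepsilon^C)^2.\tag{3}$$

*In particular, a law is testable with $\mathrm{poly}(1/\varepsilon)$ duels, uniformly in $m$, if and only if it is separable.*

By (3), every $m$-independent bound for testing moderate transitivity is a bound for the triangle removal lemma, and conversely.

## 5 A TESTER FOR EVERY LAW

### 5.1 THE NAÏVE APPROACH

If a graph has few edge-disjoint triangles, deleting the edges of a maximal such family makes it triangle-free. This argument fails for transitivity. A pair is a premise of (1) in some triples and the conclusion in others, so moving its margin in either direction can create new violations. Moreover, the order in (1) is unknown, and among nearly tied arms it cannot be read from their mutual duels.

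We deal with the order by testing the weaker law $\nu\max$ first.

**Proposition 5.1.** *For every $\nu\in[0,1]$ and $\varepsilon\in(0,1/2]$, the law $\nu\max$ has a tester using $O(\varepsilon^{-19})$ duels, with an absolute implied constant.*

This is Theorem 4.1(a). It remains to control cascades of violations for a fixed order.

### 5.2 GRAPH-THEORETICAL CONCEPTS

Order the arms as $1<\dots<m$. A *derivation* consists of arms $p_0<\dots<p_\ell$, with $\ell\ge1$, and a full binary tree whose leaves, from left to right, are the pairs $(p_{t-1},p_t)$. A node whose children span $(i,j)$ and $(j,k)$ *spans* $(i,k)$. The *sides* of the derivation are its leaves and the root pair $(p_0,p_\ell)$. For $\ell\ge2$, this is a triangulated polygon.

Split the arms into $K$ consecutive blocks. Let $V$ be a finite totally ordered set with an operation $*$ that is nondecreasing in both arguments, and let each pair $i<j$ have a level $a_{i,j}\in V$. The *value* of a node is obtained by combining the levels of its leaves with $*$ along the tree. A *conflict* is a derivation whose arms lie in distinct blocks and whose value at the root exceeds $a_{p_0,p_\ell}$.

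**Lemma 5.2.** *Suppose that a set $Z$ of at most $\beta m^2$ pairs, $\beta\le1$, contains a side of every conflict on three arms. Then some set $Z'$ of at most $4K^5|V|^3\beta^{1/4}m^2$ pairs contains a side of every conflict.*

The operation need not be associative, and the exponent $1/4$ does not depend on the size of the conflicts. The proof weights the conflicts so that no side carries much weight, and then uses the next inequality to show that the diagonals cannot concentrate either. Subscripts denote marginals.

**Lemma 5.3.** *Let $\mu(p,q,r,s)=A_1(p,q)A_2(q,r)A_3(r,s)A_4(s,p)$ on $[m]^4$, with nonnegative factors. If $\mu_{pq}\le1$ and $\mu_{rs}\le1$ everywhere, then for every $Z\subseteq[m]^2$,*

$$\sum_{(p,r)\in Z}\mu_{pr}\le\big(m^6|Z|\big)^{1/4}.$$

Call an ordered triple $(i,j,k)$ an *$\eta$-violation* if

$$\Delta_{i,j}>\eta,\qquad\Delta_{j,k}>\eta,\qquad\Delta_{i,k}+\eta<g(\Delta_{i,j}-\eta,\Delta_{j,k}-\eta).$$

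This notion involves no order on the arms. Triples are *pair-disjoint* if no two share two arms.

**Theorem 5.4.** *For every law $g$ there is a constant $C$ with the following property. Let $0<\varepsilon\le1/2$, $0<\delta\le\varepsilon^C$ and $m\ge1/\delta$. If $d(\mathbf Q,\mathcal T_g)\ge\varepsilon$, then $d(\mathbf Q,\mathcal T_{\nu\max})\ge\delta$ or $\mathbf Q$ has at least $\delta m^2$ pair-disjoint $\delta$-violations.*

### 5.3 THE TESTER

Let $\delta:=1/\lceil\varepsilon^{-C}\rceil$, with $C$ from Theorem 5.4, and let $\kappa:=\delta/4$. An estimate $\hat\Delta_{i,j}=-\hat\Delta_{j,i}$ of accuracy $\kappa$ is computed when first needed and then stored. We set $\hat\Delta_{i,i}=0$.

For $u,v\in\{\kappa,2\kappa,\dots,1\}$, define a graph $G_{u,v}$ on three copies $X,Y,W$ of $[m]$. Join

- $i\in X$ and $j\in Y$ if $\hat\Delta_{i,j}\ge u+\kappa$,
- $j\in Y$ and $k\in W$ if $\hat\Delta_{j,k}\ge v+\kappa$,
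- $i\in X$ and $k\in W$ if $\hat\Delta_{i,k}<g(u,v)-\kappa$.

**Algorithm 1** (transitivity tester)

1. If $m<1/\delta$, estimate all margins within $\varepsilon/2$. Accept if the estimated relation has distance less than $\varepsilon/2$ from $\mathcal T_g$, and reject otherwise.
2. Test $\nu\max$ at distance $\delta$ by Proposition 5.1.
3. Test each $G_{u,v}$ for triangle-freeness with parameter $\rho=\kappa^2\delta$.
4. Accept if and only if all tests in steps 2 and 3 accept.

With suitable repetitions, this attains the upper bound in Theorem 4.1(b).

## 6 RELATED PROBLEMS

Corollary 4.2 follows by inserting the following bounds into Theorem 4.1. The upper bounds come from standard sampling, and the lower bound in (ii) is a standard blow-up argument. The lower bound in (i) nests one Ruzsa–Szemerédi graph inside another.

**Proposition 6.1.** *There are absolute constants $c,C>0$ such that, for $n\ge C$ and $0<\rho\le c$,*

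*(i) $c\min\{\sqrt n/\ln^3n,\ \rho^{-c\ln(1/\rho)}\}\le\mathrm{Tri}(n,\rho)\le C\rho^{-2}n^{2/3}$,*

*(ii) $c\,R(4\rho)^{1/6}\le\sup_n\mathrm{Tri}(n,\rho)\le9R(\rho)$.*

Testification now follows from the identify-then-verify scheme of Haddenhorst et al. [2021a]. Call arm $i$ *$\varepsilon$-best* if $\Delta_{i,j}\ge-\varepsilon$ for all $j$.

**Corollary 6.2.** *Let $g$ be a law and $\varepsilon,\gamma\in(0,1/2]$. Suppose an algorithm with budget $B$ finds an $(\varepsilon/2)$-best arm with probability at least $1-\gamma/3$ on every $\mathbf Q\in\mathcal T_g$. Then a learner with budget*

$$B+O\big(m\varepsilon^{-2}\ln(m/\gamma)+T_g(m,\varepsilon)\ln(1/\gamma)\big)$$

*satisfies the following on every $\mathbf Q$ with probability at least $1-\gamma$. It refuses only if $\mathbf Q\notin\mathcal T_g$. If it returns an arm, then that arm is $\varepsilon$-best and $d(\mathbf Q,\mathcal T_g)<\varepsilon$.*

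For every law there is $c>0$ such that $T_g(m,\varepsilon)=o(m)$ whenever $\varepsilon\ge m^{-c}$. In this range, checking the law adds only a lower-order term.

## 7 CONCLUSION

Among the laws of Definition 3.1, exactly the multiples of the maximum are polynomially testable. All others share the complexity of triangle-freeness, in the sense of Theorem 4.1.

The guarantees concern average distance and count duels, not running time. The exponents of $\varepsilon$ are not optimized. We have not closed the gap between the exponents $1/2$ and $2/3$ in (2), which is now a question about graphs alone. Upper constraints on margins, such as the stochastic triangle inequality, are not covered.

## References

N. Alon. Testing subgraphs in large graphs. *Random Structures & Algorithms*, 21, 2002.

N. Alon and J. Fox. Easily testable graph properties. *Combinatorics, Probability and Computing*, 24, 2015.

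N. Alon, T. Kaufman, M. Krivelevich, and D. Ron. Testing triangle-freeness in general graphs. *SIAM Journal on Discrete Mathematics*, 22, 2008.

T. Austin and T. Tao. Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms*, 36, 2010.

B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. In *SODA*, 2011.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32, 1946.

M. A. Bender and D. Ron. Testing properties of directed graphs: acyclicity and connectivity. *Random Structures & Algorithms*, 20, 2002.

V. Bengs, R. Busa-Fekete, A. El Mesaoudi-Paul, and E. Hüllermeier. Preference-based online learning with dueling bandits: A survey. *JMLR*, 22, 2021.

B. De Baets, H. De Meyer, B. De Schuymer, and S. Jenei. Cyclic evaluation of transitivity of reciprocal relations. *Social Choice and Welfare*, 26, 2006.

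M. Falahatgar, A. Jain, A. Orlitsky, V. Pichapati, and V. Ravindrakumar. The limits of maxing, ranking, and preference learning. In *ICML*, 2018.

J. Fox. A new proof of the graph removal lemma. *Annals of Mathematics*, 174, 2011.

O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45, 1998.

B. Haddenhorst, V. Bengs, J. Brandt, and E. Hüllermeier. Testification of Condorcet winners in dueling bandits. In *UAI*, 2021a.

B. Haddenhorst, V. Bengs, and E. Hüllermeier. On testing transitivity in online preference learning. *Machine Learning*, 110:2063–2084, 2021b.

I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, 1978.

N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Transactions on Information Theory*, 63, 2017.

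R. Singh and O. Davidov. Testing for lack of fit in paired comparison data. arXiv:2604.00426, 2026.

M. Toyoda. A likelihood-ratio test for verifying weak stochastic transitivity. arXiv:2609.06608, 2026.

Y. Yue and T. Joachims. Beat the mean bandit. In *ICML*, 2011.

# Appendix

We use the following *padding* observation twice. If new arms are placed first in the order, each with margin $1$ over every later arm, then (1) remains true.

## A THE LOWER BOUND IN THEOREM 4.1

Let $g$ be non-separable and put $w:=g(1,1)$. If $t\mapsto g(t,1)$ were constant, symmetry and scale invariance would give $g=\nu\max$. Hence $\nu<w\le1$, and $t_0:=\min\{t:g(t,1)=w\}$ is positive. Put

$$z:=\max\{g(\nu t_0,1),\ g(t_0,\nu),\ \nu w\}.$$

Then $z<w$. For the first term, this is the minimality of $t_0$. The second term equals the first if $t_0=1$, and is at most $\max\{t_0,\nu\}\,w<w$ otherwise. The third is smaller than $w$ because $\nu<1$.

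Given a tripartite graph with parts $X,Y,W$ of size $n=\lfloor m/3\rfloor$, take its vertices as arms. Margins within a part are zero. For $i\in X$, $j\in Y$ and $k\in W$, set:

| | edge | non-edge |
|---|---|---|
| $\Delta_{i,j}$ | $t_0$ | $\nu t_0$ |
| $\Delta_{j,k}$ | $1$ | $\nu$ |
| $\Delta_{i,k}$ | $z$ | $w$ |

Pad to $m$ arms. Each duel can be simulated with at most one adjacency query.

Suppose the graph is triangle-free, and order the parts as $X,Y,W$. A triple with at least two arms in one part satisfies (1), because $g(0,x)=\nu x$ and in each row of the table the smaller entry is at least $\nu$ times the larger. Consider a triple meeting all three parts. If $ik$ is a non-edge, then $\Delta_{i,k}=w=\max g$. Otherwise $ij$ or $jk$ is a non-edge, and $g(\Delta_{i,j},\Delta_{j,k})\le z$. Thus $\mathbf Q\in\mathcal T_g$.

By continuity, there is $c\in(0,t_0)$ with $g(t_0-c,1-c)>z+c$. If the three margins of a triangle each move by at most $c$, the order $i\prec j\prec k$ is still forced and (1) still fails. So $\rho n^2$ edge-disjoint triangles imply $d(\mathbf Q,\mathcal T_g)\ge c\rho n^2/m^2\ge c\rho/25$. Take $\rho=25\varepsilon/c$. ∎

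## B PROOF OF PROPOSITION 5.1

Write $\mathcal T=\mathcal T_{\nu\max}$. Let $K\ge15/\varepsilon$ be an integer larger than a suitable absolute constant, with $K=O(1/\varepsilon)$, and let $N:=K^8$. Draw arms $X_1,\dots,X_N$ independently and uniformly. Let $\mathbf Q_X$ be the relation on $[N]$ with margins $\Delta_{X_u,X_v}$.

If $\mathbf Q\in\mathcal T$, then $\mathbf Q_X\in\mathcal T$, since repeated arms can be placed consecutively. We show that for every $\mathbf Q$, with probability at least $9/10$,

$$d(\mathbf Q_X,\mathcal T)\ge d(\mathbf Q,\mathcal T)-13/K.\tag{4}$$

This suffices. With $O(N^2K^2\ln N)$ duels, estimate all margins of $\mathbf Q_X$ within $1/K$, with failure probability at most $1/10$. Accept if and only if the estimated relation is within distance $1/K$ of $\mathcal T$.

**Step 1: a description by labels.** Let $\Gamma=\{0,1/K,\dots,1\}$. A *template* is a family $M(I,J)\in\Gamma$, $1\le I<J\le K$, that is nonincreasing in $I$ and nondecreasing in $J$. A *label* consists of an index $I\in[K]$ and a function $e:[K]\to\Gamma$ that is nondecreasing as its argument moves away from $I$ in either direction. The set $\Sigma$ of labels has size at most $K(K+1)^K$.

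Fix a template. Suppose arms $i,k$ have labels $(I,e_i)$ and $(J,e_k)$ with $I<J$. Let $\bar e_i(J)$ and $\bar e_k(I)$ be $e_i(J)$ and $e_k(I)$ clipped to $[\nu M(I,J),M(I,J)]$. The *allowed interval* for $\Delta_{i,k}$ is

$$\big[\nu\max\{\bar e_i(J),\bar e_k(I)\},\ \min\{\bar e_i(J),\bar e_k(I)\}\big].$$

It contains $\nu M(I,J)$, so it is nonempty. For equal indices, the allowed interval is $\{0\}$. The *cost* of a pair is the distance of its margin from the allowed interval, and lies in $[0,2]$. The cost of a labeling is the sum over unordered pairs, divided by the squared number of arms. Let $\mathrm{opt}_M$ be the minimum cost.

A relation of cost zero obeys $\nu\max$ in any order that sorts the indices. Indeed, let $i\prec j\prec k$ have indices $I\le J'\le J$. If $I=J'$, then $\Delta_{i,j}=0$. Otherwise

$$\Delta_{i,k}\ge\nu\bar e_i(J)\ge\nu\bar e_i(J')\ge\nu\Delta_{i,j}.$$

The bound by $\nu\Delta_{j,k}$ is symmetric. Projecting each margin onto its interval therefore gives

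$$\mathrm{opt}_M(\mathbf Q)\ge d(\mathbf Q,\mathcal T)\quad\text{for every }M.\tag{5}$$

Conversely, take a relation in $\mathcal T$ on $N$ arms and split its order into $K$ equal blocks. For $i$ in block $I$, let $e_i(J)$ be its largest absolute margin against the blocks from $I$ (excluded) to $J$ (included). Let $M(I,J)$ be the largest margin between two distinct blocks among $I,\dots,J$. Set $e_i(I)=M(I,I)=0$, and postpone rounding to $\Gamma$.

For $i$ in block $I$ and $k$ in block $J>I$, the law gives

$$\nu e_i(J-1)\le\Delta_{i,k}\le e_i(J),\qquad \nu M(I+1,J)\le e_i(J)\le M(I,J).$$

Hence $\Delta_{i,k}\le\bar e_i(J)$, and

$$\nu\bar e_i(J)-\Delta_{i,k}\le\big[e_i(J)-e_i(J-1)\big]+\big[M(I,J)-M(I+1,J)\big].$$

Each bracket telescopes and contributes at most $1/K$ to the cost. So do the two symmetric brackets for $k$. Pairs within blocks contribute at most $1/(2K)$. Rounding $e$ and $M$ down to $\Gamma$ moves interval endpoints by at most $1/K$, which contributes at most $1/(2K)$. Applying this to a member of $\mathcal T$ nearest to $\mathbf Q_X$ yields

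$$\min_M\mathrm{opt}_M(\mathbf Q_X)\le d(\mathbf Q_X,\mathcal T)+5/K.\tag{6}$$

**Step 2: sampling nearly preserves the minimum cost.** We use the greedy argument of Goldreich et al. [1998]; see Barak et al. [2011] for large label sets.

Fix $M$, split $[N]$ into $K$ fixed equal groups, and put $t:=\lceil2K^2\ln(4N|\Sigma|)\rceil$. Start from an optimal labeling of $\mathbf Q_X$ and process the groups in turn. By Hoeffding's inequality, there is a *panel* of $t$ positions outside the current group, with repetitions allowed, with the following property. For every position in the group and every candidate label, its mean pair cost against the panel is within $1/K$ of its mean pair cost against all positions outside the group.

Give each position in the group its best label against the panel, breaking ties in a fixed way. The cost increases by at most $2/K^2$ on pairs leaving the group and by at most $1/K^2$ on pairs inside it. The final cost is thus at most $\mathrm{opt}_M(\mathbf Q_X)+3/K$.

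Given the sample, the final labeling is described by the panel positions and their labels at the time of use. There are at most $(N|\Sigma|)^{Kt}$ descriptions. Fix one, and condition on the arms at its at most $Kt\le N/K$ panel positions. This determines maps $F_1,\dots,F_K:[m]\to\Sigma$ such that position $u$ in group $h$ gets the label $F_h(X_u)$.

Keeping these maps fixed, replace the arms at the panel positions by fresh uniform arms. This changes the cost by at most $2/K$. The expected cost is then at least $\mathrm{opt}_M(\mathbf Q)-1/N$, by comparison with the labeling of $[m]$ in which each arm independently uses a uniformly chosen $F_h$. Changing one sampled arm changes the cost by at most $2/N$. By McDiarmid's inequality, the cost falls more than $2/K$ below its mean with probability at most $e^{-2N/K^2}$.

A union bound over templates and descriptions shows that

$$\mathrm{opt}_M(\mathbf Q_X)\ge\mathrm{opt}_M(\mathbf Q)-8/K\quad\text{for all }M,$$

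except with probability at most

$$(K+1)^{K^2}(N|\Sigma|)^{Kt}e^{-2N/K^2}=\exp\big(O(K^5\ln^2K)-2K^6\big)\le1/10.$$

Together with (5) and (6), this proves (4). ∎

## C PROOFS OF LEMMAS 5.2 AND 5.3

**Proof of Lemma 5.3.** The product form gives

$$\mu\,\mu_{pr}=\mu_{pqr}\,\mu_{prs},\qquad\mu\,\mu_{qs}=\mu_{pqs}\,\mu_{qrs}.$$

On the support of $\mu$, define

$$f_1=\frac{\mu_{pqr}\mu_{pqs}}{\mu_{pq}},\qquad f_2=\frac{\mu_{prs}\mu_{qrs}}{\mu_{rs}},\qquad f_3=\frac{\mu}{\mu_{qs}},\qquad f_4=\frac{\mu}{\mu_{pr}}\mathbf 1_{\{(p,r)\in Z\}}.$$

The sums of $f_1$ and $f_2$ are at most the total mass of $\mu$, which is at most $m^2$. The sum of $f_3$ is at most $m^2$, and that of $f_4$ is at most $|Z|$. For $(p,r)\in Z$,

$$f_1f_2f_3f_4=\frac{\mu^4}{\mu_{pq}\,\mu_{rs}}\ge\mu^4.$$

Take fourth roots, sum, and apply Hölder's inequality. ∎

**Proof of Lemma 5.2.** A conflict has between $3$ and $K$ sides, all distinct. For a vector $y\ge0$ indexed by pairs, give a conflict $D$ the weight $w(D):=\prod_{e\text{ side of }D}e^{-y_e}$. Choose $y$ to minimize

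$$\sum_Dw(D)+\frac12\sum_ey_e .$$

A minimizer exists because this function is continuous and coercive on $y\ge0$. Let the *load* of $e$ be the total weight of the conflicts having $e$ as a side. First-order optimality says that every load is at most $1/2$, with equality when $y_e>0$.

Put $Z':=\{e:y_e>0\}$. A conflict with no side in $Z'$ would have weight $1$, which is impossible. Summing the loads gives

$$|Z'|\le2K\sum_Dw(D).\tag{7}$$

Every conflict has a node that spans a pair in $Z$. Otherwise, induction up the tree would show that the value of each node is at most the level of the pair it spans. The conflicts with a side in $Z$ have total weight at most $|Z|/2$. It remains to treat *diagonal* nodes, those that are neither leaves nor the root.

Consider all conflicts with one diagonal node marked, whether or not its pair lies in $Z$. Let the marked node span $(p,r)$. In the cyclic sequence $p_0,\dots,p_\ell,p_0$, let $q$ follow $p$ and let $s$ follow $r$. These four arms are distinct. The *type* of the marked conflict consists of their four blocks, the levels of the sides $\{p,q\}$ and $\{r,s\}$, and the value of the marked node. There are at most $K^4|V|^3$ types.

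Fix a type, and let $\mu(p,q,r,s)$ be the total weight of its marked conflicts with these four arms. Given the four arms, such a conflict is specified by two separate choices.

- The *inner part* is the subtree below the marked node, with the arms strictly between $q$ and $r$. Whether it has increasing blocks and the prescribed value depends on $p$ only through the block of $p$ and the level of $\{p,q\}$. Both are fixed by the type.
- The *outer part* is the rest of the tree, with the arms strictly between $s$ and $p$ in cyclic order. Whether it completes a conflict depends on $r$ and on the inner part only through the block of $r$, the level of $\{r,s\}$ and the value of the marked node. These are also fixed by the type. This includes the case $r=p_\ell$, in which $\{r,s\}$ is the root pair.

Let $A_2(q,r)$ be the sum, over admissible inner parts, of the product of the factors $e^{-y_e}$ along the path from $q$ to $r$. Define $A_4(s,p)$ likewise for outer parts. Let $A_1(p,q)$ and $A_3(r,s)$ be the factors of the two remaining sides, set to zero unless their blocks and levels match the type. Then $\mu=A_1A_2A_3A_4$.

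A conflict has at most one node of a given type, because the blocks of $p$ and $r$ determine the node. Thus $\mu_{pq}$ and $\mu_{rs}$ are bounded by loads, hence by $1$. By Lemma 5.3, the marked conflicts of this type with $(p,r)\in Z$ have weight at most $\beta^{1/4}m^2$. Therefore

$$\sum_Dw(D)\le\tfrac12\beta m^2+K^4|V|^3\beta^{1/4}m^2\le2K^4|V|^3\beta^{1/4}m^2,$$

and (7) completes the proof. ∎

## D PROOF OF THEOREM 5.4

Put

$$\xi:=1/\lceil25/\varepsilon\rceil,\qquad\alpha:=\xi^2,\qquad L:=5/\alpha,\qquad K:=28/\alpha^2.$$

Define $\theta$ according to three cases.

1. If $\nu>0$, let $\theta:=\nu^2\xi$.
2. If $\nu=0$ and $g\le\min$ everywhere, let $\theta:=\xi$.
3. Otherwise $\nu=0$ and $g(t_1,1)>t_1$ for some fixed $t_1\in(0,1)$. Write $t_1=(2/3)^\omega$ and let $\theta:=\xi L^{-\omega}$.

Let $\eta:=\xi/\lceil3L/\theta\rceil$ and $V:=\{0,\eta,2\eta,\dots,1\}$, and define $\beta$ by $5K^5|V|^3\beta^{1/4}=(10K)^{-2}$. Then $\beta\eta/6\ge\varepsilon^C$ for a constant $C=C(g)$.

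An $\eta$-violation is a $\delta$-violation for every $\delta\le\eta$. It therefore suffices to prove $d(\mathbf Q,\mathcal T_g)<\varepsilon$ under three assumptions: $m\ge1/\beta$, $d(\mathbf Q,\mathcal T_{\nu\max})\le\beta\eta/2$, and every pair-disjoint family of $\eta$-violations has at most $\beta m^2/6$ members.

**Step 1: hitting all conflicts.** Let $\Delta^0$ be the margins of a nearest member of $\mathcal T_{\nu\max}$, and number the arms in its order. Let $Z$ contain the pairs with $|\Delta-\Delta^0|>\eta$ and the pairs of a maximal pair-disjoint family of $\eta$-violations. Then $|Z|\le\beta m^2$, and $\Delta_{i,j}\ge-\eta$ for all pairs $i<j$ outside $Z$.

If $i<j<k$ has no pair in $Z$, then

$$\Delta_{i,k}+\eta\ge g\big((\Delta_{i,j}-\eta)_+,(\Delta_{j,k}-\eta)_+\big).\tag{8}$$

If both arguments are positive, this follows from maximality. Otherwise the right side is at most $\nu\max\{\Delta^0_{i,j},\Delta^0_{j,k}\}\le\Delta^0_{i,k}\le\Delta_{i,k}+\eta$.

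Write $\lfloor x\rfloor_\eta$ for $x_+=\max\{x,0\}$ rounded down to a multiple of $\eta$. Define

$$a_{i,j}:=\lfloor\Delta_{i,j}\rfloor_\eta,\qquad u*v:=\big\lfloor g((u-\eta)_+,(v-\eta)_+)-\eta\big\rfloor_\eta .$$

Split the arms into $K$ consecutive blocks of sizes between $m/(2K)$ and $2m/K$. By (8), $Z$ meets every conflict on three arms. By Lemma 5.2, there is a set $Z''\supseteq Z$ of at most $m^2/(10K)^2$ pairs that contains a side of every conflict.

Call an arm *heavy* if it lies in more than $m/(10K)$ pairs of $Z''$, and *light* otherwise. At most $m/(5K)$ arms are heavy.

**Step 2: the repaired relation.** Call $b_{i,j}:=\lfloor\Delta_{i,j}\rfloor_\xi$ the *coarse level*. Since $\xi$ is a multiple of $\eta$, we have $b\le a<b+\xi$.

Let $E_0$ be the set of pairs $i<j$ of light arms, outside $Z''$, with $j-i\ge\alpha m$. Let $E_1$ contain those $(i,j)\in E_0$ for which $E_0$ has

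- at least $\alpha m$ pairs $(i,j')$ with $j'<j$ and coarse level $b_{i,j}$, and
- at least $\alpha m$ pairs $(i',j)$ with $i'<i$ and coarse level $b_{i,j}$.

Each condition removes at most $2\alpha m$ pairs per arm and coarse level. There are at most $2/\xi$ coarse levels, so $|E_0\setminus E_1|\le8\xi m^2$. In total, at most $11\xi m^2$ pairs lie outside $E_1$.

Consider derivations on light arms, with no restriction on blocks. Each leaf $e$ is declared either *void*, with value $0$, or *solid*, with value $b_e$. Only pairs in $E_1$ may be solid. Combining these values with $g$ gives each node a *$g$-value*. For light $i<k$, let $\Delta'_{i,k}$ be the largest $g$-value of such a derivation with root pair $(i,k)$.

Joining two derivations shows that $\Delta'$ satisfies (1) on the light arms. Add the heavy arms by padding. Clearly $\Delta'\ge b$ on $E_1$. We claim that

$$\Delta'_{i,k}\le b_{i,k}+2\xi\qquad\text{for }(i,k)\in E_1.\tag{9}$$

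Given (9), we have $|\Delta'-\Delta|\le3\xi$ on $E_1$. Hence $d(\mathbf Q,\mathcal T_g)\le22\xi+\frac32\xi<\varepsilon$, as required.

Suppose that (9) fails for $(i,k)$. Among the derivations for $(i,k)$ with $g$-value greater than $b_{i,k}+2\xi$, choose one with the fewest leaves. We turn it into a conflict with no side in $Z''$.

**Step 3: the derivation has at most $L$ leaves.** It has between $1$ and $1/\alpha$ solid leaves. No internal node has only void leaves below it, since a single void leaf could replace that subtree.

Also, no three consecutive nodes on a downward path each have a void child. Such a chain multiplies the value of the subtree below it by $\nu^3$. Attaching at most one void leaf on each side of that subtree would span the same pair with fewer leaves and a factor of at least $\nu^2$.

Deleting the void leaves and suppressing their parents leaves a tree with fewer than $2/\alpha$ nodes. At most two suppressed nodes lie directly above each of them. So the total number of leaves is at most $5/\alpha=L$.

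**Step 4: every $g$-value is zero or at least $\theta$.** Positive leaves have value at least $\xi$.

In case 1, consider a subtree with a positive leaf. If it has at most three leaves, its value is at least $\nu^2\xi$. If it has more, the same holds by minimality. Otherwise it could be replaced by that leaf flanked by at most two void leaves.

In case 2, every node has at least the value of its parent, and the root has value greater than $2\xi$.

In case 3, all leaves are positive, because $g(0,x)=0$. We show by induction that a node with $d$ leaves has value at least $\xi d^{-\omega}$. Let its children have $d'\ge d''$ leaves, and put $x=\xi(d')^{-\omega}\le y=\xi(d'')^{-\omega}$. If $x\le t_1y$, then

$$g(x,y)\ge g(x,x/t_1)=(x/t_1)\,g(t_1,1)\ge x\ge\xi d^{-\omega}.$$

Otherwise $d''>\frac23d'$, so $d\ge\frac32d'$. Then $g(x,y)\ge g(x,x)\ge t_1x\ge\xi d^{-\omega}$.

**Step 5: moving the arms into distinct blocks.** Keep the tree, and treat each maximal run of consecutive void leaves, from $p_u$ to $p_v$, as follows.

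First replace $p_u$ by an earlier arm $p'_u$. If $u>0$, the preceding leaf $(p_{u-1},p_u)$ is solid, and we require that $(p_{u-1},p'_u)\in E_0$ has the same coarse level. If $u=0$, we require that $(p'_0,k)\in E_0$ has coarse level $b_{i,k}$. By the definition of $E_1$, there are at least $\alpha m$ candidates. At least $\alpha m/2$ of them satisfy $p'_u\le p_u-\alpha m/2$. Since $p_v$ is light, one of these has $(p'_u,p_v)\notin Z''$. Choose it.

The interval from $p'_u$ to $p_v$ meets at least $\alpha K/4\ge L+2$ blocks. Choose the interior arms of the run afresh, from left to right, in distinct blocks strictly between those of $p'_u$ and $p_v$. Each must be light and must form no pair of $Z''$ with its predecessor or with $p_v$. This excludes at most $2m/(5K)$ arms, which is fewer than a block contains.

The left endpoint of a solid leaf is never moved, and neither is $k$. The choices for different runs are therefore compatible. Solid leaves still have length at least $\alpha m>2m/K$. So the new derivation has its arms in distinct increasing blocks, and it has no side in $Z''$. Each of its leaves has a level $a_e$ at least as large as the old leaf value. Its root pair has level less than $b_{i,k}+\xi$.

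**Step 6: it is a conflict.** We show by induction that a node with $d$ leaves and old $g$-value $x$ has new $*$-value at least $(1-3d\eta/\theta)x$. This is clear for leaves and for $x=0$.

Consider an internal node with $x>0$. By Step 4, subtracting $\eta$ from the $*$-value of a child and taking the positive part leaves at least $1-(3d-2)\eta/\theta$ times that child's $g$-value. This factor is nonnegative because $3L\eta/\theta\le\xi$. By monotonicity and scale invariance, applying $g$ preserves it. The final subtraction and rounding lose at most $2\eta\le2\eta x/\theta$. This completes the induction.

The root thus has $*$-value greater than $(b_{i,k}+2\xi)-\xi$, which exceeds the level of the root pair. We have found a conflict with no side in $Z''$, a contradiction. This proves (9) and the theorem. ∎

## E ANALYSIS OF THE ALGORITHMS

**The upper bound in Theorem 4.1(b).** If $m<1/\delta$, step 1 of Algorithm 1 is correct with probability at least $2/3$ using $\mathrm{poly}(1/\varepsilon)$ duels. Let $m\ge1/\delta$, and suppose first that all estimates have accuracy $\kappa$.

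Let $\mathbf Q\in\mathcal T_g$. Then $\mathbf Q\in\mathcal T_{\nu\max}$. A triangle in $G_{u,v}$ would give $\Delta_{i,j}\ge u>0$, $\Delta_{j,k}\ge v>0$ and $\Delta_{i,k}<g(u,v)$, contradicting (1). So all the graphs are triangle-free.

Let $d(\mathbf Q,\mathcal T_g)\ge\varepsilon$. By Theorem 5.4, either step 2 receives an input it must reject, or there are $\delta m^2$ pair-disjoint $\delta$-violations. For each violation, round $\Delta_{i,j}-2\kappa$ and $\Delta_{j,k}-2\kappa$ down to multiples $u,v$ of $\kappa$. Then $u,v>0$ and $g(u,v)>\Delta_{i,k}+4\kappa$, so the violation is a triangle of $G_{u,v}$. One of the $\kappa^{-2}$ graphs thus has at least $\kappa^2\delta m^2$ edge-disjoint triangles.

Repeat each test $O(\ln(1/\kappa))$ times, so that all majority votes are correct with probability at least $9/10$. Step 3 then makes at most

$$q=O\big(\kappa^{-2}\ln(1/\kappa)\,(2+\mathrm{Tri}(m,\kappa^2\delta))\big)$$

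queries. Use $O(\kappa^{-2}\ln q)$ fresh duels per estimate, so that each is inaccurate with probability at most $1/(10q)$.

To remove the accuracy assumption, imagine all estimates drawn in advance, and define ideal graphs by replacing the inaccurate ones with the true margins. The analysis above applies to the ideal graphs. The actual and ideal runs agree until an inaccurate estimate is read, which has probability at most $1/10$. The total error is at most $1/5$, and the number of duels is as claimed. ∎

**Proof of Corollary 6.2.** Run the given algorithm for at most $B$ duels, and refuse if it returns no arm. Estimate all margins of its output within $\varepsilon/4$, and run the tester, each with failure probability at most $\gamma/3$. Return the arm if the tester accepts and all estimates are at least $-3\varepsilon/4$. Otherwise refuse. A union bound gives both guarantees. ∎

## F PROOF OF PROPOSITION 6.1

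The complete tripartite graph with parts of size $t$ has $t^2$ edge-disjoint triangles. Replacing each vertex by $\lfloor n'/n\rfloor$ copies and adding isolated vertices therefore shows

$$\mathrm{Tri}(n',\rho)\ge\mathrm{Tri}(n,4\rho)\qquad\text{for }n'\ge n.\tag{10}$$

**Upper bounds.** For (ii), inspect $\lceil2R(\rho)\rceil$ random triples.

For (i), sample $s=\lceil30n^{1/3}/\rho\rceil$ vertices from each part with replacement, and query all $3s^2$ pairs. Fix a family of at least $\rho n^2$ edge-disjoint triangles, and let $S$ count the sampled triples belonging to it. Then $\mathbb ES\ge\rho s^3/n$. An edge lies in at most one member of the family, and a vertex in at most $n$. Hence $\operatorname{Var}S\le(1+3s/n+3s^2/n)\,\mathbb ES$. Chebyshev's inequality gives

$$\mathbb P(S=0)\le\frac n{\rho s^3}+\frac6{\rho s}<\frac13 .$$

**Lower bound in (i).** We use the following result [Behrend, 1946; Ruzsa and Szemerédi, 1978]. For every large $N$, there is a tripartite graph $H$ with parts of size $N$ that is an edge-disjoint union of at least $N^2e^{-C\sqrt{\ln N}}$ triangles and contains no other triangle.

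Let $N=\lfloor\sqrt n\rfloor$. Use $N^2$ vertices in each part and leave the rest isolated. Split each set of $N^2$ vertices uniformly at random into $N$ classes of size $N$, indexed by the corresponding part of $H$. For every triangle of $H$, place a copy of $H$ on its three classes, using independent uniform bijections. The result is an edge-disjoint union of at least $N^4e^{-2C\sqrt{\ln N}}$ triangles, and it has no others.

From each triangle, independently, retain a uniformly random subset of its edges: of even size in the *yes* distribution, and of odd size in the *no* distribution. A yes graph is triangle-free. In a no graph each triangle survives with probability $1/4$. With probability $1-o(1)$, at least $n^2e^{-C'\sqrt{\ln n}}$ edge-disjoint triangles remain.

Consider a deterministic algorithm with $q\le N$ queries. Both distributions are invariant under permutations of the $N^2$ vertices of each part. We may thus assume that the algorithm only queries within the set $U$ of the first $q$ vertices of each part. With $h=\lceil\ln N\rceil$, the probability that some class has at least $h$ vertices in $U$ is at most $3N/h!=o(1)$. Condition on classes for which this does not happen.

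Call a copy of $H$ *exposed* if one of its triangles lies within $U$. Each copy is exposed with probability at most $h^3/N$, and the copies are independent. A query concerns at most one copy, and a copy is independent of all answers given before it is first queried. So the algorithm queries an exposed copy with probability at most $qh^3/N$.

In an unexposed copy, every triangle has at most one edge within $U$. That edge is retained with probability $1/2$ under both distributions. The two runs can therefore be coupled to agree until an exposed copy is queried. Their acceptance probabilities differ by at most $qh^3/N+o(1)$, and by averaging the same holds for randomized algorithms. Hence

$$\mathrm{Tri}\big(n,e^{-C'\sqrt{\ln n}}\big)\ge c\sqrt n/\ln^3n$$

for large $n$. Apply this with $\min\{n,\lfloor\exp((\ln(1/(4\rho))/C')^2)\rfloor\}$ in place of $n$, and use (10).

**Lower bound in (ii).** Put $R=R(4\rho)$. Choose a tripartite graph $G$ with parts of size $n_0$, at least $4\rho n_0^2$ edge-disjoint triangles, and at most $2n_0^3/R$ triangles. Let $s=\lfloor(R/40)^{1/3}\rfloor$. We may assume $s\ge1$, since every tester makes at least one query.

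For large $n$, map each of $n$ vertices per part to the corresponding part of $G$, and join two vertices if their images are adjacent. In the no distribution, the images are independent and uniform. With probability at least $0.95$, every vertex of $G$ has at least $n/(2n_0)$ preimages, which gives $\rho n^2$ edge-disjoint triangles.

In the yes distribution, first draw a list of $s$ independent uniform vertices from each part of $G$. Each vertex then takes its image from a uniformly random position in the corresponding list. The graph is triangle-free with probability at least $1-2s^3/R\ge0.95$.

An algorithm with $q$ queries touches at most $q$ vertices per part. The two runs can be coupled to agree until two touched vertices use the same list position, which has probability at most $3q^2/(2s)$. The acceptance probabilities of a tester differ by at least $1/5$. Thus $q=\Omega(\sqrt s)=\Omega(R^{1/6})$. ∎
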